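\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of convergence of the Fisher-Rao gradient flow\\ for entropic mean-field min-max games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Lascu, Majka and Szpruch, the Fisher-Rao gradient flow of an entropy-regularized convex-concave min-max game converges exponentially fast to the mixed Nash equilibrium. We give a short self-contained proof, with the same assumptions, rates and constants, which includes the existence and uniqueness of both the flow and the equilibrium. A change of unknown turns the flow into a globally Lipschitz differential equation, and a single convexity inequality then gives both convergence estimates.
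\end{abstract}

\section{Introduction}
Min-max problems over probability measures arise in machine learning when two competing models may use mixed strategies, as in the training of generative adversarial networks \citep{hsieh,domingo2020}. The \emph{Fisher-Rao} (FR) gradient flow approaches such problems by letting each player continuously reweight their pure strategies according to how well these currently perform.

In the presence of entropy regularization, exponential convergence of this flow was proved by \citet{liu} for convex minimization and by \citet{lms} for convex-concave games. The Lyapunov computation in the latter work is brief. It applies, however, only once the flow is known to exist and to stay comparable with the reference measures, and these facts account for most of the proof. The purpose of this paper is to obtain them from an explicit representation of the flow, which makes the whole proof short.

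\subsection{Notation and setup}
Let $\X,\Y\subseteq\mathbb R^d$ be Borel sets carrying everywhere positive probability densities $\pi$ and $\rho$. We write $\cP(\X)$ for the probability measures on $\X$, and $\cP_{\mathrm{ac}}(\X)$ for the absolutely continuous ones, which we identify with their densities. The relative entropy is $\KL(p|q)=\int\log\frac{\dd p}{\dd q}\,\dd p$ if $p\ll q$, and $+\infty$ otherwise. Given $F:\cP(\X)\times\cP(\Y)\to\mathbb R$ and $\sigma>0$, put $\tau\coloneqq\sigma^2/2$. The game is
\begin{equation}\label{eq:game}
\min_{\nu\in\cP(\X)}\max_{\mu\in\cP(\Y)}V^\sigma(\nu,\mu),\qquad
V^\sigma(\nu,\mu)\coloneqq F(\nu,\mu)+\tau\KL(\nu|\pi)-\tau\KL(\mu|\rho).
\end{equation}

To treat both players at once, we view a pair of functions, one on $\X$ and one on $\Y$, as a single function on the disjoint union $\Z=\X\sqcup\Y$. We call $\X$ and $\Y$ the \emph{blocks}, and a pair of numbers a \emph{block constant}. Thus $\gamma\coloneqq(\pi,\rho)$ is a function on $\Z$, and $\M\coloneqq\cP_{\mathrm{ac}}(\X)\times\cP_{\mathrm{ac}}(\Y)$ is a closed subset of $L^1(\Z)$. Let $B$ be the Banach space of bounded measurable functions on $\Z$ with the supremum norm, and set
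\[
\langle u,f\rangle\coloneqq\int_{\Z}uf,\qquad
[f]\coloneqq\Big(\int_{\X}f,\int_{\Y}f\Big),\qquad
N(f)\coloneqq\frac{f}{[f]}.
\]
The map $N$ normalizes each block to mass one. Note that $\langle c,m-m'\rangle=0$ for every block constant $c$ and all $m,m'\in\M$. For $m=(\nu,\mu)$ and $m'=(\nu',\mu')$, write $D(m|m')\coloneqq\KL(\nu|\nu')+\KL(\mu|\mu')$. Pinsker's inequality on each block gives
\begin{equation}\label{eq:pinsker}
\|m-m'\|_1^2\le 2\|\nu-\nu'\|_1^2+2\|\mu-\mu'\|_1^2\le4D(m|m').
\end{equation}

A strategy of infinite relative entropy is neither part of an equilibrium nor a profitable deviation, so we may play the game on $\cS\coloneqq\{m\in\M:D(m|\gamma)<\infty\}$. For $m=(\nu,\mu)$ and $n=(\bar\nu,\bar\mu)$ in $\cS$, define
\[
\Phi(m,n)\coloneqq V^\sigma(\nu,\bar\mu)-V^\sigma(\bar\nu,\mu)=-\Phi(n,m),\qquad
\NI(m)\coloneqq\sup_{n\in\cS}\Phi(m,n).
\]
The second quantity is the Nikaid\^o-Isoda (NI) error. A pair $m^*=(\nu^*_\sigma,\mu^*_\sigma)\in\cS$ is a \emph{mixed Nash equilibrium} (MNE) if it is a saddle point of $V^\sigma$ or, equivalently, if
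\begin{equation}\label{eq:mne}
\Phi(m^*,n)\le0\quad\text{for all }n\in\cS.
\end{equation}

\subsection{Fisher-Rao (mean-field birth-death) gradient flow}
The flow is driven by the formal first variations of $V^\sigma$,
\begin{align*}
a(\nu,\mu,x)&\coloneqq\frac{\delta F}{\delta\nu}(\nu,\mu,x)+\tau\log\frac{\nu(x)}{\pi(x)}-\tau\KL(\nu|\pi),\\
b(\nu,\mu,y)&\coloneqq\frac{\delta F}{\delta\mu}(\nu,\mu,y)-\tau\log\frac{\mu(y)}{\rho(y)}+\tau\KL(\mu|\rho),
\end{align*}
where the flat derivatives of $F$ are normalized to have mean zero (Definition \ref{def:flat}). It reads $\partial_t\nu_t=-a(\nu_t,\mu_t,\cdot)\nu_t$ and $\partial_t\mu_t=b(\nu_t,\mu_t,\cdot)\mu_t$. For $m=(\nu,\mu)$ and $n=(\bar\nu,\bar\mu)$, put
\begin{gather*}
A(m,n)\coloneqq\big(a(\nu,\bar\mu,\cdot),-b(\bar\nu,\mu,\cdot)\big),\\
G(m)\coloneqq\Big(\frac{\delta F}{\delta\nu}(\nu,\mu,\cdot),-\frac{\delta F}{\delta\mu}(\nu,\mu,\cdot)\Big),\qquad
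H(m)\coloneqq\big(\KL(\nu|\pi),\KL(\mu|\rho)\big).
\end{gather*}
Then $[G(m)m]=[A(m,m)m]=0$, and the equation for $m_t=(\nu_t,\mu_t)$ becomes
\begin{equation}\label{eq:flow}
\partial_tm_t=-A(m_t,m_t)\,m_t=-\Big(G(m_t)+\tau\log\frac{m_t}{\gamma}-\tau H(m_t)\Big)m_t .
\end{equation}
As in \citet{lms}, solutions are classical: a solution is a curve $(m_t)_{t\ge0}$ in $\cS$ such that, for each $z\in\Z$, the map $t\mapsto m_t(z)$ is differentiable and satisfies \eqref{eq:flow}, with $0\log0=0$. By Scheff\'e's lemma, every solution is continuous in $L^1$.

\subsubsection{Sketch of the proof}
The troublesome terms in \eqref{eq:flow} are the entropy and the logarithm. The entropy $H(m_t)$ only serves to preserve mass, so we delete it and normalize afterwards. The logarithm of the unnormalized ratio to $\gamma$ then solves a linear equation with the bounded forcing $-G(m_t)$. It is the sum of the decaying initial datum, which may be unbounded but is explicit, and a bounded remainder $w_t$. We take the remainder as the unknown:
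\begin{equation}\label{eq:ansatz}
m_t=N\big(m_0^{\theta_t}\gamma^{1-\theta_t}e^{w_t}\big),\qquad
\dot w_t=-\tau w_t-G(m_t),\qquad w_0=0,\qquad\theta_t\coloneqq e^{-\tau t}.
\end{equation}
This equation for $w$ is globally Lipschitz on $B$, and bounds on $m_t/\gamma$ can be read off the formula. For convergence, we use the convexity of $\Phi(\cdot,n)$ between $m_t$ and $m^*$. The choice $n=m_t$ gives the decay of $D(m^*|m_t)$, and the supremum over $n$ gives the decay of $\NI(m_t)$.

\subsection{Our contribution}
We reprove the convergence theorem of \citet[Theorem 2.3]{lms} together with everything it rests on: their Theorem 2.2 on the flow, and the existence and uniqueness of the MNE, which they take from \citet{lmsBR}. We use only calculus, dominated convergence and the four textbook results stated in Appendix \ref{app:B}.

The original proof runs an iteration on curves of measures, in which the entropy of each iterate enters the formula for the next. It needs an inductive entropy bound from \citet{liu}, completeness of a space of measure-valued curves, a Cauchy estimate for the iterates, convergence of their entropies, a passage to the limit in the ratio bounds, and an extension to infinite time. Since \eqref{eq:ansatz} contains no entropy, all of this is replaced by one application of the Picard-Lindel\"of theorem and a pointwise bound. In the convergence step we keep their Lyapunov function and their convexity lemma. The saving there is smaller, and consists in deriving both estimates from one inequality.

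\subsection{Related works}
The closest work is \citet{lms}, and we know of no other proof of its theorems in the same generality. Several of our ingredients are known in other settings.

For finite games, \eqref{eq:flow} is the smooth Q-learning dynamics. Its description by exponentially discounted scores, of which \eqref{eq:ansatz} is a version, is standard; see \citet{coucheney} and \citet{gao}. Exponential decay of the relative entropy in finite zero-sum games is proved in \citet[Theorem 4.1]{leonardos}. For $F=0$, formula \eqref{eq:ansatz} reduces to the known solution of the FR flow by geometric interpolation \citep{lu,domingo2023}.

The nearest precedent for our construction is due to \citet{kerimkulov}. They obtain an FR flow for Markov decision processes from an equation in a space of bounded functions, and they observe that the normalizing term can be changed freely. Their argument assumes a bounded initial log-density and excludes blow-up through the decrease of the objective. Here the payoff need not be monotone along the flow, and the initial densities in Theorem \ref{thm:existence} may vanish. The well-posedness result of \citet{lazic} concerns bounded Lipschitz reaction rates, and covers entropy regularization after smoothing by a kernel.

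The pairing of the symmetrized relative entropy with Pinsker's inequality in \eqref{eq:gibbs} comes from \citet{liu}. Existence of an MNE in such games can be obtained from Kakutani's theorem, as in \citet{kim}. We use instead the classical method of continuation for monotone equations, familiar for example from \citet{hupeng}, which needs no compactness.

\section{Main results}
The assumptions are those of \citet{lms}, with the same numbering.

\begin{assumption}[Convexity-concavity of $F$]\label{as:convex}
The first order flat derivatives of $F$ exist and, for all $\nu,\nu'\in\cP(\X)$ and $\mu,\mu'\in\cP(\Y)$,
\begin{align*}
F(\nu',\mu)-F(\nu,\mu)&\ge\int_{\X}\frac{\delta F}{\delta\nu}(\nu,\mu,x)(\nu'-\nu)(\dd x),\\
F(\nu,\mu')-F(\nu,\mu)&\le\int_{\Y}\frac{\delta F}{\delta\mu}(\nu,\mu,y)(\mu'-\mu)(\dd y).
\end{align*}
\end{assumption}

\begin{assumption}[Bounded first order flat derivatives]\label{as:first}
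The derivatives $\frac{\delta F}{\delta\nu}$ and $\frac{\delta F}{\delta\mu}$ exist and are bounded in absolute value by constants $C_\nu$ and $C_\mu$, respectively. We write $C\coloneqq(C_\nu,C_\mu)$.
\end{assumption}

\begin{assumption}[Bounded second order flat derivatives]\label{as:second}
The four second order flat derivatives of $F$ exist and are bounded. We write $L>0$ for a common bound on their absolute values.
\end{assumption}

Applying \eqref{eq:flat} to the first order derivatives, one measure at a time, we obtain from Assumption \ref{as:second} that
\begin{equation}\label{eq:lip}
\|G(m)-G(m')\|_\infty\le L\|m-m'\|_1\quad\text{for all }m,m'\in\M.
\end{equation}

\begin{assumption}[Ratio condition]\label{as:ratio}
The initial pair $m_0=(\nu_0,\mu_0)\in\M$ satisfies
\begin{enumerate}
\item[(i)] $m_0\ge r\gamma$ for some $r=(r_\nu,r_\mu)$ with $r_\nu,r_\mu>0$;
\item[(ii)] $m_0\le R\gamma$ for some $R=(R_\nu,R_\mu)$ with $R_\nu,R_\mu>1$.
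\end{enumerate}
\end{assumption}

The first two results provide the equilibrium and the flow. Both are proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:mne}
Under Assumptions \ref{as:convex}, \ref{as:first} and \ref{as:second}, the game \eqref{eq:game} has exactly one MNE $m^*=(\nu^*_\sigma,\mu^*_\sigma)$.
\end{proposition}

\begin{theorem}\label{thm:existence}
Under Assumptions \ref{as:first}, \ref{as:second} and \ref{as:ratio}(ii), equation \eqref{eq:flow} has exactly one solution $(m_t)_{t\ge0}$ starting from $m_0$. For all $t\ge0$,
\begin{equation}\label{eq:ratio}
R^{-1}e^{-2C/\tau}\,m_0\le m_t\le R\,e^{2C/\tau}\,\gamma.
\end{equation}
In particular,
\[
\KL(\nu_t|\pi)\le\log R_\nu+\frac{4C_\nu}{\sigma^2},\qquad
\KL(\mu_t|\rho)\le\log R_\mu+\frac{4C_\mu}{\sigma^2},
\]
and $m_t/\gamma\ge(r/R)e^{-2C/\tau}>0$ if Assumption \ref{as:ratio}(i) holds as well.
\end{theorem}

Suppose that both parts of Assumption \ref{as:ratio} hold. On each block, $H(m_t)$ is an average of $\log(m_t/\gamma)$, whose oscillation is at most $\log(R^2/r)+4C/\tau$ by \eqref{eq:ratio}. Hence $|A(m_t,n)|\le5C+\tau\log(R^2/r)$, and
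\begin{equation}\label{eq:Csigma}
C_\sigma\coloneqq\sup_{t\ge0}\,\sup_{n\in\cS}\|A(m_t,n)\|_\infty<\infty.
\end{equation}
The constant called $C_\sigma$ in \citet{lms} is a uniform upper bound on $|a(\nu_t,\mu,x)|$ and $|b(\nu,\mu_t,y)|$, so ours is no larger.

\begin{theorem}\label{thm:convergence}
Let Assumptions \ref{as:first}, \ref{as:second} and \ref{as:ratio} hold. For every $(\nu,\mu)\in\M$, the function $t\mapsto\KL(\nu|\nu_t)+\KL(\mu|\mu_t)$ is differentiable, unless it is identically $+\infty$. If Assumption \ref{as:convex} holds too, then $D(m^*|m_0)<\infty$ and, for all $t\ge0$,
\begin{align}
\KL(\nu^*_\sigma|\nu_t)+\KL(\mu^*_\sigma|\mu_t)&\le e^{-\frac{\sigma^2}{2}t}\big(\KL(\nu^*_\sigma|\nu_0)+\KL(\mu^*_\sigma|\mu_0)\big),\label{eq:KLrate}\\
\NI(\nu_t,\mu_t)&\le2C_\sigma e^{-\frac{\sigma^2}{4}t}\sqrt{\KL(\nu^*_\sigma|\nu_0)+\KL(\mu^*_\sigma|\mu_0)}.\label{eq:NIrate}
\end{align}
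\end{theorem}

The identically infinite case, left implicit in the original statement, occurs exactly when $(\nu,\mu)\notin\cS$.

\section{Proof of Theorem \ref{thm:convergence}}
The proof has two steps:
\begin{itemize}
\item First, we compute the time derivative of $D(m|m_t)$.
\item Second, we deduce \eqref{eq:KLrate} and \eqref{eq:NIrate} from one inequality.
\end{itemize}
That inequality comes from the following form of \citet[Lemma 3.1]{lms}, which we prove in Appendix \ref{app:lemma}.

\begin{lemma}[Relative strong convexity of $\Phi$]\label{lem:convex}
Let Assumption \ref{as:convex} hold, and let $m,m',n\in\cS$ with $\log(m/\gamma)$ bounded. Then
\[
\Phi(m',n)\ge\Phi(m,n)+\langle A(m,n),m'-m\rangle+\tau D(m'|m).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
\emph{Step 1: Differentiability.}
By \eqref{eq:ratio}, the function $\log(m_t/\gamma)$ is bounded. Hence, for $m\in\M$,
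\[
D(m|m_t)=D(m|\gamma)-\langle\log(m_t/\gamma),m\rangle,
\]
which is finite exactly when $m\in\cS$. The derivative $\partial_t\log(m_t/\gamma)=-A(m_t,m_t)$ is bounded by $C_\sigma$, so we may differentiate under the integral. Since $[A(m_t,m_t)m_t]=0$, we get
\begin{equation}\label{eq:derivative}
\frac{\dd}{\dd t}D(m|m_t)=\langle A(m_t,m_t),m-m_t\rangle\quad\text{for }m\in\cS.
\end{equation}

\emph{Step 2: Convergence.}
Let $K(t)\coloneqq D(m^*|m_t)$, which is finite because $m^*\in\cS$. Lemma \ref{lem:convex} with $(m,m')=(m_t,m^*)$, together with \eqref{eq:mne}, gives
\begin{equation}\label{eq:key}
\Phi(m_t,n)+\tau K(t)\le\langle A(m_t,n),m_t-m^*\rangle\quad\text{for all }n\in\cS.
\end{equation}
For $n=m_t$, the first term vanishes and the right-hand side is $-K'(t)$ by \eqref{eq:derivative}. So $e^{\tau t}K(t)$ is nonincreasing, which proves \eqref{eq:KLrate}. Taking instead the supremum over $n$, and using \eqref{eq:Csigma} and \eqref{eq:pinsker}, we find
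\[
\NI(m_t)\le C_\sigma\|m_t-m^*\|_1\le2C_\sigma\sqrt{K(t)}\le2C_\sigma e^{-\tau t/2}\sqrt{K(0)},
\]
which is \eqref{eq:NIrate}.
\end{proof}

\appendix

\section{Technical results and proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:convex}}\label{app:lemma}
\begin{proof}
Write $m=(\nu,\mu)$, $m'=(\nu',\mu')$ and $n=(\bar\nu,\bar\mu)$. Splitting $\log\frac{\nu'}{\pi}=\log\frac{\nu}{\pi}+\log\frac{\nu'}{\nu}$ gives
\[
\KL(\nu'|\pi)-\KL(\nu|\pi)=\int_{\X}\log\frac{\nu}{\pi}\,\dd(\nu'-\nu)+\KL(\nu'|\nu).
\]
Multiply by $\tau$ and add the convexity inequality for $F(\cdot,\bar\mu)$. As constants integrate to zero against $\nu'-\nu$,
\[
V^\sigma(\nu',\bar\mu)-V^\sigma(\nu,\bar\mu)\ge\int_{\X}a(\nu,\bar\mu,\cdot)\,\dd(\nu'-\nu)+\tau\KL(\nu'|\nu).
\]
The same computation for the convex function $-F(\bar\nu,\cdot)$ gives
\[
V^\sigma(\bar\nu,\mu)-V^\sigma(\bar\nu,\mu')\ge-\int_{\Y}b(\bar\nu,\mu,\cdot)\,\dd(\mu'-\mu)+\tau\KL(\mu'|\mu).
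\]
The lemma is the sum of these two inequalities.
\end{proof}

\subsection{Existence and uniqueness of the FR flow}
One estimate serves for both the flow and the equilibrium. Let $h\ge0$ be integrable with $[h]>0$, let $u,u'\in B$, and put $p=N(he^u)$ and $p'=N(he^{u'})$. On $\{h>0\}$, the function $\log(p/p')$ differs from $u-u'$ by a block constant. Therefore \eqref{eq:pinsker} gives
\begin{equation}\label{eq:gibbs}
\|p-p'\|_1^2\le2D(p|p')+2D(p'|p)=2\langle u-u',p-p'\rangle,
\end{equation}
and in particular $\|p-p'\|_1\le2\|u-u'\|_\infty$.

\begin{proof}[Proof of Theorem \ref{thm:existence}]
\emph{Step 1: The equation for $w$.}
Let $g\coloneqq m_0/(R\gamma)$, so that $0\le g\le1$ and $[\gamma g]=1/R$. With $\theta_t=e^{-\tau t}\in(0,1]$, we can write \eqref{eq:ansatz} as
\begin{equation}\label{eq:ode}
\dot w_t=-\tau w_t-G(M_t(w_t)),\qquad w_0=0,\qquad\text{where }M_t(w)\coloneqq N\big(\gamma g^{\theta_t}e^{w}\big).
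\end{equation}
By \eqref{eq:lip} and \eqref{eq:gibbs}, the vector field is $(\tau+2L)$-Lipschitz in $w\in B$. It is continuous in $t$, because $t\mapsto M_t(w)$ is continuous in $L^1$ by dominated convergence. By the Picard-Lindel\"of theorem, \eqref{eq:ode} has a unique solution $w\in C^1([0,\infty);B)$.

\emph{Step 2: Existence and the bounds \eqref{eq:ratio}.}
Put $m_t\coloneqq M_t(w_t)$, which equals $m_0$ at $t=0$. From \eqref{eq:ode},
\begin{equation}\label{eq:duhamel}
w_t=-\int_0^te^{-\tau(t-s)}G(m_s)\,\dd s,
\end{equation}
so $|w_t|\le C/\tau$. Write $m_t=\gamma k_t/Z_t$, where $k_t\coloneqq g^{\theta_t}e^{w_t}$ and $Z_t\coloneqq[\gamma k_t]$. Since $g\le g^{\theta_t}\le1$,
\[
g\,e^{-C/\tau}\le k_t\le e^{C/\tau},\qquad\text{and hence}\qquad R^{-1}e^{-C/\tau}\le Z_t\le e^{C/\tau}.
\]
Dividing gives \eqref{eq:ratio}, and in particular $m_t\in\cS$. Next, \eqref{eq:ode} gives
\[
\partial_tk_t=-\big(G(m_t)+\tau\log k_t\big)k_t,
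\]
both sides being zero where $g=0$. The right-hand side is uniformly bounded, because $k_t$ is. We may thus differentiate $Z_t$ under the integral, and since $k_t=Z_tm_t/\gamma$,
\[
\dot Z_t/Z_t=-\big[(G(m_t)+\tau\log k_t)\,m_t\big]=-\tau H(m_t)-\tau\log Z_t.
\]
The quotient rule now yields $\partial_tm_t=-\big(G(m_t)+\tau\log(k_t/Z_t)-\tau H(m_t)\big)m_t$, which is \eqref{eq:flow}.

\emph{Step 3: Uniqueness.}
Now let $(m_t)_{t\ge0}$ be any solution starting from $m_0$. It is continuous in $L^1$, so by \eqref{eq:lip} the formula \eqref{eq:duhamel} defines $w\in C^1([0,\infty);B)$ with $w_0=0$ and $\dot w_t=-\tau w_t-G(m_t)$. It suffices to show that $m_t=M_t(w_t)$, for then $w$ is the solution from Step 1. Put $f_t\coloneqq e^{-w_t}m_t/\gamma$ and $q_t\coloneqq f_t^{1/\theta_t}$. Then \eqref{eq:flow} gives
\[
\partial_tf_t=\tau\big(H(m_t)-\log f_t\big)f_t,\qquad\text{and hence}\qquad
\partial_tq_t=\tau e^{\tau t}H(m_t)\,q_t.
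\]
The second equation is the chain rule where $f_t(z)>0$. It also holds where $f_t(z)=0$, since there $\partial_tf_t(z)=0$ and $0\le q_s(z)\le f_s(z)$ for $s$ near $t$.

So, on a given block, all the functions $t\mapsto q_t(z)$ solve the same linear equation, whose coefficient is nonnegative. Fix $z_0$ in the block with $q_0(z_0)>0$. Then $q_t(z_0)$ is nondecreasing, hence positive, and $q_t(z)/q_t(z_0)$ has zero derivative. Thus $q_t$ is a positive block constant times $q_0=Rg$, and $m_t=\gamma q_t^{\theta_t}e^{w_t}$ equals $M_t(w_t)$.
\end{proof}

\subsection{Existence and uniqueness of the MNE}
\begin{proof}[Proof of Proposition \ref{prop:mne}]
For $m=(\nu,\mu)$ and $m'=(\nu',\mu')$ in $\M$, Assumption \ref{as:convex} gives $F(\nu',\mu)-F(\nu,\mu')\ge\langle G(m),m'-m\rangle$. Exchanging $m$ and $m'$ and adding, we get $\langle G(m)-G(m'),m-m'\rangle\ge0$.

For $\lambda\ge0$ and $u\in B$, consider the equation
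\begin{equation}\label{eq:fixed}
m=N\big(\gamma e^{u-\lambda G(m)}\big),\qquad m\in\M.
\end{equation}
If $m$ and $m'$ solve it for $u$ and $u'$, with the same $\lambda$, then by \eqref{eq:gibbs}
\[
\|m-m'\|_1^2\le2\langle u-u',m-m'\rangle-2\lambda\langle G(m)-G(m'),m-m'\rangle\le2\|u-u'\|_\infty\|m-m'\|_1.
\]
Suppose that, for some $\lambda$, equation \eqref{eq:fixed} is solvable for every $u$, as it is for $\lambda=0$. By the last display, its solution $T_\lambda(u)$ is unique and $2$-Lipschitz in $u$. For $0<\varepsilon\le1/(4L)$, the map $m\mapsto T_\lambda(u-\varepsilon G(m))$ is then a contraction of $\M$ by \eqref{eq:lip}, and its fixed point solves \eqref{eq:fixed} with $\lambda+\varepsilon$ in place of $\lambda$. Finitely many such steps reach $\lambda=1/\tau$.

Let $m^*\coloneqq T_{1/\tau}(0)$. By \eqref{eq:fixed}, the function $\log(m^*/\gamma)$ is bounded and $A(m^*,m^*)$ is a block constant. Lemma \ref{lem:convex} with $m=n=m^*$ therefore gives
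\[
\Phi(m',m^*)\ge\tau D(m'|m^*)\quad\text{for all }m'\in\cS.
\]
Since $\Phi$ is antisymmetric, $m^*$ satisfies \eqref{eq:mne}. If $m'$ is any MNE, then the left-hand side is nonpositive, so $m'=m^*$.
\end{proof}

\section{Notation and definitions}\label{app:B}
We use the same notion of derivative as \citet{lms}; see \citet[Definition 5.43]{carmona}.

\begin{definition}\label{def:flat}
A flat derivative of $E:\cP(\X)\to\mathbb R$ is a function $\frac{\delta E}{\delta\nu}:\cP(\X)\times\X\to\mathbb R$ which is jointly continuous for the weak topology on $\cP(\X)$, is bounded in $x$ for each $\nu$, and satisfies, for all $\nu,\nu'\in\cP(\X)$,
\begin{equation}\label{eq:flat}
E(\nu')-E(\nu)=\int_0^1\!\!\int_{\X}\frac{\delta E}{\delta\nu}\big(\nu+s(\nu'-\nu),x\big)\,(\nu'-\nu)(\dd x)\,\dd s.
\end{equation}
It is normalized by $\int_{\X}\frac{\delta E}{\delta\nu}(\nu,x)\,\nu(\dd x)=0$. Derivatives in $\mu$ are defined in the same way. The second order flat derivatives of $F$ are the flat derivatives in $\nu$ and in $\mu$ of $\frac{\delta F}{\delta\nu}(\nu,\mu,x)$ and $\frac{\delta F}{\delta\mu}(\nu,\mu,y)$, with $x$ and $y$ fixed.
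\end{definition}

The textbook results used in the proofs are the following.
\begin{itemize}
\item \emph{Pinsker's inequality} \citep[Lemma 2.5]{tsybakov}. Probability densities $p,q$ satisfy $\|p-q\|_1^2\le2\KL(p|q)$.
\item \emph{Scheff\'e's lemma.} If a sequence of probability densities converges pointwise to a probability density, then it converges in $L^1$.
\item \emph{Banach's fixed point theorem.} A contraction of a nonempty complete metric space has exactly one fixed point.
\item \emph{The Picard-Lindel\"of theorem} \citep[Section 1]{deimling}. Let $B$ be a Banach space, and let $\Psi:[0,\infty)\times B\to B$ be continuous in $t$ and $\ell$-Lipschitz in $w$, with $\ell$ independent of $t$. Then $\dot w_t=\Psi(t,w_t)$, $w_0=0$, has exactly one solution in $C^1([0,\infty);B)$. Indeed, for every $T>0$, the map $w\mapsto\int_0^{\cdot}\Psi(s,w_s)\,\dd s$ is a $\frac12$-contraction of $C([0,T];B)$ in the norm $\sup_te^{-2\ell t}\|w_t\|$.
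\end{itemize}

\end{document}
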